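# Lower Bounds for Preemptive Influence Maximization: Near-Tight Sample Bounds and Conditional Quadratic Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In preemptive influence maximization (PIM) and its boosted version (BPIM), a node is credited only with the nodes it reaches before every other self-activated node. Sun, Chen, Yu and Chen solve both problems approximately in time $\tilde O(k(n+m)R/\varepsilon^2)$. Here $k$ is the budget and $R$ is the ratio of an average classical influence spread to the optimum. Classical influence maximization needs neither factor. We prove lower bounds for both.

(a) If delay distributions can only be sampled, PIM needs $\Omega((k+\ln(1/\delta))mR/\varepsilon^2)$ samples for accuracy $\varepsilon\le 1/12$ and failure probability $\delta\le1/3$. This holds for $R$ from a constant up to $\Theta(n/k)$. Any constant approximation of either problem needs $\Omega(kmR)$ samples. These bounds are unconditional. They match the known running times within $O(\log^2 n)$, with $\varepsilon$ fixed in the case of BPIM.

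(b) If all distributions are given explicitly, any constant approximation of either problem needs $m^{2-o(1)}$ time under the randomized All-Nodes Cycle hypothesis. This holds for $k=1$, and separately for $R\le 1$.

(c) Under the same hypothesis, PIM needs $m^{4/3-o(1)}$ time even if all delays are exponential with rate 1.

## 1 Introduction

Influence maximization asks for $k$ nodes of a social network from which a cascade spreads furthest [2]. In the independent cascade (IC) model, a $(1-1/e-\varepsilon)$-approximation is now known to take nearly linear time for every budget [5, 6].

Sun, Chen, Yu and Chen [1] let users also adopt spontaneously, so that cascades from many sources race through the network. PIM asks for the $k$ nodes that win the most of these races. BPIM asks the same when the chosen nodes are certain to activate. Theorems 2 and 3 of [1] state approximation ratios $1-1/e-\varepsilon$ for BPIM and $1-\varepsilon$ for PIM, with probability $1-n^{-\ell}$, in expected time

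$$O\big((k+\ell)(n+m)\,R\,\log^2 n/\varepsilon^2\big),\qquad R=\tilde\sigma/\mathrm{OPT}.\tag{1}$$

Here $\tilde\sigma$ is the expected IC spread of a node drawn in proportion to its in-degree. The bound is nearly linear when $kR$ is small, but $kR$ can be of order $n$.

One might expect both factors to be artifacts of the algorithm. In the classical problem $R\le1$ always holds, because a node that is expensive to simulate is also a good seed, and the factor $k$ has been removed. Preemption breaks the link between cost and value. A node with a huge audience is worthless if somebody always reaches it before it activates. The credit for that audience may be spread over many sources, and then rare events decide which source is best.

We first turn this observation into an unconditional lower bound for algorithms that access delays by sampling, as those of [1] do. We then show that reading the distributions does not remove the difficulty. A single failed edge can make a cascade evaluate one of $\Theta(n)$ distance queries in an arbitrary embedded graph. For large budgets an approximation algorithm may get most of these queries wrong, so the reduction also needs an error-correction step.

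Our contributions are:

- **(a)** sample lower bounds that match (1) within $O(\log^2n)$, in all parameters for PIM and at fixed $\varepsilon$ for BPIM, when $R$ lies between a constant and $\Theta(n/k)$ (Theorem 1);
- **(b)** reductions showing that, under the All-Nodes Cycle hypothesis, neither the exponent of $k$ nor that of $R$ in (1) can be lowered for explicit inputs (Theorem 2);
- **(c)** under the same hypothesis, a superlinear bound for PIM with the delay distribution used in the experiments of [1] (Theorem 2).

### 1.1 Related Work

Kempe et al. [2] formulate influence maximization as a submodular optimization problem. Borgs et al. [3] introduce reverse sampling and prove a linear lower bound for constant approximation. The algorithms of [1] adapt the IMM algorithm [4], and their objective generalizes the Shapley centrality of Chen and Teng [7]. Seddighin [5] and Zhang [6] remove the factor $k$ for the classical problem. Rare large cascades are a known obstacle to estimating the spread of a given node; Sadeh et al. [8] study how classical maximization avoids it. We know of no published superlinear lower bound for PIM, or for BPIM at ratios below $1-1/e$.

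Our sample bounds use the change-of-measure method from best-arm identification [9, 10]. The All-Nodes Cycle hypothesis is due to Abboud et al. [11]. The path with graded exits and entries in Section 4.1 is adapted from reductions to second shortest paths and replacement paths [12, 13], and encoding a path in its length is folklore. We add the competing sources, which make the construction tolerate independent random failures, and the error correction of Section 4.2.

Several fine-grained hypotheses were refuted in 2026 [14, 15]. We know of no refutation of the one used here. Theorem 2 is stated as a reduction and holds whatever its fate.

## 2 Model and Problem Definition

### 2.1 Propagation Model and Objectives

We use the self-activation independent cascade model of [1] on a directed graph with $n$ nodes and $m$ edges. Node $u$ self-activates with probability $q(u)$, after a delay drawn from $\Delta(u)$. Edge $e$ is live with probability $p(e)$ and has a delay drawn from $D(e)$. All choices are independent, and all delay distributions are continuous.

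A self-activated node $u$ reaches $v$ at its own delay plus the least total delay of a live path from $u$ to $v$. The path may be empty. The first node to reach $v$ *wins* $v$.

The preemptive spread $\rho(u)$ is the expected number of nodes won by $u$, and $\rho(S)=\sum_{u\in S}\rho(u)$. The boosted spread $\rho^B(S)$ is the value of $\rho(S)$ after $q$ is set to 1 on $S$.

**Definition 1 (PIM and BPIM [1]).** Given a budget $k$, PIM maximizes $\rho(S)$ and BPIM maximizes $\rho^B(S)$ over $|S|\le k$. The optimal value is $\mathrm{OPT}$.

Let $\sigma(v)$ be the expected number of nodes reachable from $v$ by live edges. Then $\tilde\sigma=\frac1m\sum_{(u,v)\in E}\sigma(v)$.

Outside Section 4.3, all our instances have $q\equiv1$. Then $\rho^B=\rho$, so one construction serves both problems. Throughout, $\alpha\ge2$ is a fixed integer, and hidden constants may depend on it.

### 2.2 Access to the Input

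With *sample access*, the algorithm knows the graph, $p$, $q$ and $k$. It may adaptively draw independent samples from any $\Delta(u)$ or $D(e)$. We count only samples, and computation is free.

In an *explicit instance*, each delay distribution is uniform on a given interval or exponential with rate 1. All parameters are rationals with $O(\log n)$ bits. We count running time.

### 2.3 Basic Properties

A *nominal delay* $t$, for an integer $t\ge0$, means the uniform distribution on $[t,t+1/(2n)]$. Nominal arrival times are computed from these integers.

**Lemma 1.**

1. If $u$ wins $v$, it wins every node on its fastest path to $v$, including itself.
2. If all delays are nominal, the winner of $v$ has the least nominal arrival time at $v$.
3. Take an instance with $n_0$ nodes and $m_0$ edges, and let $x>0$. Add $\lceil m_0n_0/x\rceil$ disjoint edges on new nodes, with $p=q=1$ and nominal delays 0. Then $\tilde\sigma\le x+1$, and every new node has $\rho\le2$.

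## 3 Lower Bounds with Sample Access

Fix positive integers $k,g,\lambda,d$ with $d\le N:=kg\lambda$. Fix also a constant integer $A\ge1$ and $\gamma\in(0,1)$. Put $M=Nd$, $F=4AN$ and $\theta=1/(2M)$. The network has $p\equiv q\equiv1$ and consists of:

- $kg$ *candidates*, each with edges to $\lambda$ private *relays*;
- $d$ *gates*, with a *test edge* from every relay to every gate, giving $M$ test edges;
- a *hub*, with an edge from every gate and edges to $F$ *followers*;
- a node $z$ with an edge to every gate;
- a *crowd* of $F+d+2$ nodes, each with an edge to $z$.

The nominal self-activation delay is 0 for candidates, 1 for the crowd and 2 for all other nodes. A test edge is either *fast*, with nominal delay 0, or slow, with nominal delay 2. Every other edge has nominal delay 0.

An instance is specified by a set $K$ of candidates. Each test edge of a candidate in $K$ is fast with probability $\theta$. Every other test edge is fast with probability $(1-\gamma)\theta$.

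A candidate thus wins the followers only on rare occasions. The crowd wins them often, but its members must share the credit.

**Lemma 2.** In every instance, $n=\Theta(N)$, $m=\Theta(M)$, $\mathrm{OPT}\ge k(1+\lambda)$ and $R=\Theta(g)$. If $K\neq\emptyset$, its members have a common spread $\rho_+$ with
$$1+\lambda+A\lambda\le\rho_+\le(2A+3)\lambda,$$
and every node $u\notin K$ satisfies
$$\rho(u)\le\rho_+-A\gamma\lambda,\qquad \rho(u)\le2\lambda+(2A+1)(1-\gamma)\lambda .$$

**Theorem 1.** Let $g\ge24\alpha$, $d\le kg\lambda$, $0<\varepsilon\le1/12$ and $0<\delta\le1/3$. For each task below there is a family of instances with $q\equiv1$, $n=\Theta(kg\lambda)$, $m=\Theta(nd)$ and $R=\Theta(g)$. An algorithm with sample access that succeeds with probability at least $1-\delta$ on every member draws, in expectation on some member,

- **(a)** $\Omega\big((k+\ln\frac1\delta)\,mR/\varepsilon^2\big)$ samples, if the task is a $(1-\varepsilon)$-approximation;
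- **(b)** $\Omega\big((k+\ln\frac1\delta)\,mR\big)$ samples, if the task is a $1/\alpha$-approximation.

Up to constants, the parameters cover all densities $n\le m\le n^2$ and all ratios $1\le R\le n/k$. With $\delta=n^{-\ell}$, part (a) matches (1) for PIM within $O(\log^2n)$. Part (b) does the same for BPIM at fixed $\varepsilon$. The two ends of the range give the following.

**Corollary 1.** Let $k$ be at most a sufficiently small constant times $n$. With sample access, a $1/\alpha$-approximation for PIM or BPIM with success probability $2/3$ needs $\Omega(mn)$ samples in the worst case. It needs $\Omega(km)$ samples even on sparse instances with $R\le1$. For BPIM with fixed $\varepsilon$ and $\ell$, (1) matches the first bound within $O(\log^2n)$.

## 4 Lower Bounds for Explicit Instances

**Definition 2 (All-Nodes $h$-Cycle [11]).** The input is a directed graph with parts $V_1,\dots,V_h$, whose edges go from each part to the cyclically next one. Decide whether every node of $V_1$ lies on a cycle of length $h$.

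The *All-Nodes Cycle hypothesis* [11, Hypothesis 1.3] says that there is no $\xi>0$ such that, for every $h\ge3$, this problem is solvable in time $O(n^{2-\xi})$ on graphs with $n^{1+o(1)}$ edges. We take it to include randomized algorithms.

**Theorem 2.** Let $c\ge1$. Suppose an algorithm returns a $1/\alpha$-approximation with probability at least $1-1/n$, in expected time $m^{c+o(1)}$, on the explicit instances with $m=\Theta(n)$ in one of the classes below. Then for every fixed $h$, All-Nodes $h$-Cycle on inputs of size $\mu$ has a bounded-error algorithm with the stated running time.

| | Problem | Class of instances | Resulting time |
|---|---|---|---|
| (a) | PIM or BPIM | $k=1$, $q\equiv1$ | $\mu^{c+o(1)}$ |
| (b) | PIM or BPIM | $R\le1$, $q\equiv1$, any budget | $\mu^{c+o(1)}$ |
| (c) | PIM | $k=1$, all delays exponential with rate 1 | $\mu^{c+2/3+o(1)}$ |

Under the hypothesis, therefore, $c\ge2$ in cases (a) and (b), and $c\ge4/3$ in case (c).

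When $q\equiv1$ we have $\mathrm{OPT}\ge1$, so both $R$ and $k$ are at most $n$. Under the hypothesis, (a) thus excludes time $\tilde O((n+m)(1+R)^{1-\xi}f(k))$, and (b) excludes time $\tilde O((n+m)k^{1-\xi}f(R))$. Both statements hold for every $\xi>0$ and every nondecreasing $f$.

### 4.1 From Distance Queries to Preemptive Spread

Let $H$ be a directed graph with nonnegative integer lengths and at most $\mu$ nodes and edges in total. We are given $r\le\mu$ *queries* $(s_i,t_i,L_i)$ with integers $L_i\ge0$. Query $i$ is *violated* if $\mathrm{dist}_H(s_i,t_i)>L_i$. Put
$$B=2\max_iL_i+2,\qquad \tau_i=(r+i)B+2L_i+1,\qquad Z=(2r+1)B,$$
$$\theta=\frac1{16\alpha r},\qquad F=128\alpha^2\mu,\qquad \Lambda=\frac{F\theta}2=\frac{4\alpha\mu}r .$$

The network contains $H$, a node $z$, a *rail* $x_0,\dots,x_r$, candidates $u_1,\dots,u_r$, $F$ followers and a crowd of $2F$ nodes. Its edges are as follows.

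| Edge | Nominal delay |
|---|---|
| each crowd node to $z$; $z$ to $x_0$; $x_r$ to each follower | $0$ |
| rail edge $e_i=(x_{i-1},x_i)$ | $0$ |
| exit $(x_{i-1},s_i)$ | $(r-i)B$ |
| edge of $H$ | twice its length |
| entry $(t_i,x_i)$ | $2iB$ |
| $(u_i,x_i)$ | $\tau_i$ |
| $z$ to each node of $H$ | $Z$ |

Each rail edge is dead with probability $\theta$, and all other edges are always live. We set $q\equiv1$. Candidates and crowd nodes have nominal self-activation delay 0. All other nodes are called *passive* and have delay $Z+1$.

If $e_i$ alone fails, the crowd must detour through $H$. Only a short detour from $s_i$ to $t_i$ can beat $u_i$. Multiple failures are far more likely than any particular single failure, but using one candidate per query spreads their effect over all $r$ candidates.

**Lemma 3.** If query $i$ is violated, then $\Lambda\le\rho(u_i)\le5\Lambda$. Every node that is not the candidate of a violated query has spread at most $\Lambda/(2\alpha)$.

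**Lemma 4.** Suppose at least $k$ queries are violated, and let $\beta=1/(10\alpha)$. Every $1/\alpha$-approximate solution with budget $k$ contains the candidates of at least $\beta k$ violated queries. The instance can be padded to size $O(\mu r/k)$ so that this still holds and $R\le1$.

With $k=1$, Lemma 4 finds a violated query whenever there is one. This gives Theorem 2(a).

### 4.2 Large Budgets

To obtain $R\le1$ with little padding, we need $k$ close to $r$. The algorithm can then ignore the one query we care about. We therefore use it to find paths for the other queries, since a path can be checked once found.

Split each node of $V_1$ into a source $s_i$ and a sink $t_i$. This gives an acyclic graph $H$ with layers $0,\dots,h$, and the question is whether every $s_i$ reaches $t_i$. Enlarging $\mu$ by a constant factor, assume $H$ has size at most $\mu$.

Number the nodes within $1,\dots,\mu$. Give an edge entering node number $x$ in layer $j$ the length $x(\mu+1)^{j-1}$. The digits of a path's length then list its nodes. Let $D_i=\mathrm{dist}_H(s_i,t_i)$, and write $(i,L)$ for the query $(s_i,t_i,L)$.

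Let $b=2^{\lceil\sqrt{\log\mu}\rceil}$, let $J$ be least with $b^J\ge(\mu+1)^h$, and let $g=4bJ\beta^{-J}$. Then $J=O(\sqrt{\log\mu})$ and $g=\mu^{o(1)}$. We use two subroutines on a list $P$ of queries.

- **Many**$(P)$ evaluates $\Theta(g\log\mu)$ random queries of $P$ by shortest-path computations. It returns true if the estimated number of violated queries is at least $3k/2$. It returns false if $P$ is empty.
- **Select**$(P)$ runs the assumed algorithm with budget $k$ on the padded instance of Lemma 4. It returns the queries of the chosen candidates.

Write $P+y$ for $\{(i,L+y):(i,L)\in P\}$.

```
Algorithm 1: one round of path finding
Input: set I of indices with no path found yet; r = |I| ≥ g; k = ⌊r/g⌋
1  if Many({(i, b^J) : i ∈ I}) then answer "no" and halt
2  Q_0 ← {(i, 0) : i ∈ I}
3  for j = 0 to J−1:
4      P ← Q_j;  Q_{j+1} ← ∅;  w ← b^(J−j−1)
5      for t = b−1 down to 0:
6          while Many(P + tw):
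7              X ← Select(P + tw)
8              add X to Q_{j+1}; delete the indices of X from P
9  for each (i, L) ∈ Q_J:
10     if L+1 encodes a path from s_i to t_i then remove i from I
```

Each stage guesses one more base-$b$ digit of the distances, and a constant fraction of the guesses survive it. Since there are only $O(\sqrt{\log\mu})$ stages, the total loss is subpolynomial.

**Lemma 5.** Suppose Many returns true only when at least $k$ queries are violated, and false only when fewer than $2k$ are. Suppose also that every call to the assumed algorithm succeeds. Then Algorithm 1 either correctly answers "no", or finds paths for at least $k$ indices of $I$.

### 4.3 Identical Exponential Delays

The experiments of [1] give every node and edge an exponential delay of rate 1. We imitate a nominal delay by a long path of such edges. Separating $r$ arrival times requires paths of length about $r^2$, and there are about $r$ of them. An instance of size $\mu$ can thus hold about $\mu^{1/3}$ queries, which gives Theorem 2(c).

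Here passive nodes are disabled by setting $q=0$. Boosting would undo this, so the result concerns PIM only.

## 5 Conclusion and Future Work

With sample access, the running time (1) cannot be improved by more than logarithmic factors in the ranges of Theorem 1, except possibly in its dependence on $\varepsilon$ for BPIM. For explicit inputs, each of the factors $k$ and $R$ is necessary under the All-Nodes Cycle hypothesis.

We leave open the dependence on $\varepsilon$ for BPIM, the joint dependence on $k$ and $R$ for explicit inputs, and the exact exponent for identical delays. In particular, we have no superlinear bound for BPIM when all self-activation delays have the same distribution.

## Appendix A: Proofs of Theorems and Lemmas

**Proof of Lemma 1.** (1) A rival that reached a node of the path earlier could follow the rest of it and reach $v$ first.

(2) A simple path and a self-activation contribute at most $n$ delays. So an arrival time exceeds its nominal value by at most $1/2$.

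(3) The head of an old edge has $\sigma\le n_0$, and the head of a new edge has $\sigma=1$. With $P$ new edges, $\tilde\sigma\le(m_0n_0+P)/(m_0+P)\le x+1$. A new node can reach at most two nodes. ∎

**Proof of Lemma 2.** Every node other than the candidates and the crowd is reached by nominal time 1, so it wins nothing by Lemma 1. Besides itself, a crowd node can win only $z$, gates, the hub and followers. By symmetry its spread is at most 2.

A candidate $u$ always wins itself and its relays. It wins another node only if one of its $\lambda d$ test edges is fast. Since $(F+d+1)\lambda d\theta\le(2A+1)\lambda$,
$$1+\lambda\le\rho(u)\le2\lambda+(2A+1)\lambda,$$
and the last term is multiplied by $1-\gamma$ if $u\notin K$.

Hence $k(1+\lambda)\le\mathrm{OPT}=O(k\lambda)$. The bounds on $n$ and $m$ follow by counting. The head of each test edge reaches all followers, so $\tilde\sigma=\Theta(N)$ and $R=\Theta(g)$.

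Members of $K$ have equal spread by symmetry. For $u\in K$, the probability that exactly one test edge is fast and that it belongs to $u$ is at least
$$\lambda d\,\theta(1-\theta)^{M-1}\ge\lambda/(4N).$$
In that event $u$ wins all $F$ followers, so $\rho_+\ge1+\lambda+A\lambda$. Consequently, all nodes of spread at most 2 satisfy both claimed upper bounds.

It remains to compare $u\in K$ with a candidate $u'\notin K$. Let $K'=K-u+u'$. By symmetry, $\rho_K(u')=\rho_{K'}(u)$.

Couple the two instances as follows. Every delay has the same excess over its nominal value in both. Each test edge $e$ gets a uniform $U_e\in[0,1]$ and is fast when $U_e$ is below its probability of being fast. Passing from $K'$ to $K$ can only speed up $u$ and slow down $u'$. It leaves the arrival times of the other candidates and the crowd unchanged. So $u$ loses no node.

With probability $\lambda d\gamma\theta(1-\theta)^{M-1}\ge\gamma\lambda/(4N)$, one test edge of $u$ has $U_e\in[(1-\gamma)\theta,\theta)$ and all other test edges have $U_e\ge\theta$. Then $u$ wins all followers under $K$ and none under $K'$. Thus $\rho_K(u)-\rho_{K'}(u)\ge A\gamma\lambda$. ∎

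**Proof of Theorem 1.** The family consists of the instances for all sets $K$. Let $S$ be the output.

*Step 1: if $|K|\ge k$, success implies $|S\cap K|\ge\beta k$.* In this case $\mathrm{OPT}=k\rho_+$.

For (a), take $A=1$, $\gamma=11\varepsilon$ and $\beta=1/2$. Since $\rho_+\le5\lambda$, a set with $|S\cap K|<k/2$ has
$$\rho(S)\le k\rho_+-k\gamma\lambda/2\le(1-\gamma/10)\,\mathrm{OPT}<(1-\varepsilon)\,\mathrm{OPT}.$$

For (b), take $A=10\alpha$, $\gamma=1-1/A$ and $\beta=1/(2\alpha)$. Nodes outside $K$ have spread at most $5\lambda\le\rho_+/(2\alpha)$. So $\rho(S)\ge k\rho_+/\alpha$ forces $|S\cap K|\ge\beta k$.

In both cases $g\ge12/\beta$.

*Step 2: change of measure.* Let $\mathrm{kl}$ denote binary relative entropy. We use [10, Lemma 1]. Suppose an almost surely terminating algorithm adaptively samples distributions $\nu_e$, drawing $T_e$ samples from $\nu_e$. If each $\nu'_e$ is mutually absolutely continuous with $\nu_e$, then every event $\mathcal E$ determined by the run satisfies
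$$\mathrm{kl}\big(\Pr\nolimits_\nu[\mathcal E],\Pr\nolimits_{\nu'}[\mathcal E]\big)\le\sum_e\mathbb E_\nu[T_e]\,\mathrm{KL}(\nu_e\|\nu'_e).\tag{2}$$
Adding a candidate to $K$ changes only its test edges. Each has divergence
$$\mathrm{kl}((1-\gamma)\theta,\theta)\le\gamma^2\theta/(1-\theta)\le\kappa:=\gamma^2/M .$$
Let $T$ be the largest expected number of samples over the family. We may assume it is finite.

*Step 3: the term $k$.* Put each candidate in $K$ independently with probability $1/g$. A binomial variable with integer mean has that mean as a median, so $\Pr[|K|\ge k]\ge1/2$. Step 1 gives $\mathbb E|S\cap K|\ge\beta k/3$.

Conditional on $u\notin K$, let $a_u$ be the probability that $u\in S$, and let $t_u$ be the expected number of samples from the test edges of $u$. Since $\Pr[u\notin K]\ge1/2$, we have $\sum_ua_u\le2k$ and $\sum_ut_u\le2T$.

Apply (2) and Pinsker's inequality for each value of $K\setminus\{u\}$, and average using Jensen's inequality. This gives
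$$\Pr[u\in S\mid u\in K]\le a_u+\sqrt{\kappa t_u/2}.$$
Summing over the $kg$ candidates and using Cauchy–Schwarz,
$$\beta k/3\le\mathbb E|S\cap K|\le2k/g+\sqrt{k\kappa T/g}.$$
As $2/g\le\beta/6$, we obtain $T\ge\beta^2kg/(36\kappa)$.

*Step 4: the term $\ln(1/\delta)$.* Partition the candidates into sets $K_1,\dots,K_g$ of size $k$. Let $\mathcal E_j$ be the event $|S\cap K_j|<\beta k$, and run the algorithm on $K=\emptyset$.

For at least half of the indices $j$, the test edges of $K_j$ receive at most $2T/g$ samples in expectation. At most $1/\beta$ of the events $\mathcal E_j$ fail in any run. Hence at most $2/\beta\le g/6$ indices have $\Pr_\emptyset[\mathcal E_j]<1/2$.

Choose $j$ with at most $2T/g$ expected samples and $\Pr_\emptyset[\mathcal E_j]\ge1/2$. Step 1 gives $\Pr_{K_j}[\mathcal E_j]\le\delta$. Since $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$, inequality (2) yields
$$2\kappa T/g\ge\tfrac12\ln\tfrac1{4\delta}.$$

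Steps 3 and 4 together give $T=\Omega((k+\ln\frac1\delta)gM/\gamma^2)$. Both claims follow from Lemma 2. ∎

**Proof of Corollary 1.** For the first bound, take $\lambda=1$ in Theorem 1(b), so that $kR=\Theta(n)$.

For the second, take $g=24\alpha$ and $d=1$, and apply Lemma 1(3) with $x=k\lambda$. The size grows by a constant factor, and $\tilde\sigma\le k\lambda+1\le\mathrm{OPT}$. The new nodes have spread at most 2, like the crowd, so Steps 1–4 above still give $\Omega(km)$ samples.

Finally, in any instance $\rho^B(V)=n$, and $\rho^B$ is monotone and submodular by [1, Lemma 1]. So the BPIM optimum is at least $(k/n)\rho^B(V)=k$, and $kR\le n$ in (1). ∎

**Proof of Lemma 3.** Note that $(r+i)B<\tau_i<(r+i+1)B\le Z$. Every passive node is reached by nominal time $Z$, so passive nodes win nothing. There are at most $F+2\mu+2\le2F$ of them. By symmetry, each crowd node has spread at most $2\le\Lambda/(2\alpha)$.

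*Claim A.* If $u_i$ wins $x_i$, then $e_i$ is dead. Moreover, query $i$ is violated or some $e_j$ with $j<i$ is dead.

If $e_i$ is live, $u_{i-1}$ reaches $x_i$ at nominal time $\tau_{i-1}<\tau_i$. For $i=1$, the crowd does so at time 0. If $e_1,\dots,e_{i-1}$ are live and query $i$ is not violated, the crowd reaches $x_i$ through exit $i$ and entry $i$ by nominal time
$$(r-i)B+2L_i+2iB=\tau_i-1.$$
In each case $u_i$ loses $x_i$.

*Claim B.* If query $i$ is violated and $e_i$ is the only dead edge, then $u_i$ wins $x_r$, and hence all followers.

Candidate $u_i$ reaches $x_r$ at nominal time $\tau_i$. Candidates $u_j$ with $j>i$ are later, and so is any path using an edge of delay $Z$ out of $z$.

Any other rival path visits $\{x_0,\dots,x_{i-1}\}$ and ends in $\{x_i,\dots,x_r\}$. Since $e_i$ is dead, it contains an exit $j$, a path in $H$ and an entry $j'$, with $j\le i\le j'$. This portion has nominal delay at least
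$$(r-j+2j')B+2\,\mathrm{dist}_H(s_j,t_{j'}).$$
If $j=j'=i$, this is at least $\tau_i+1$ because the query is violated. Otherwise the first term alone is at least $(r+i+1)B\ge\tau_i+1$. This proves the claim.

By Lemma 1(1), $u_i$ wins a node other than itself only if it wins $x_i$. For a violated query, the two claims give
$$\Lambda\le F\theta(1-\theta)^{r-1}\le\rho(u_i)\le1+2F\theta\le5\Lambda .$$
For any other query, Claim A gives
$$\rho(u_i)\le1+2Fr\theta^2=1+\Lambda/(4\alpha)\le\Lambda/(2\alpha).\qquad∎$$

**Proof of Lemma 4.** We have $\mathrm{OPT}\ge k\Lambda$. If a $1/\alpha$-approximate solution contains $y$ candidates of violated queries, then
$$5\Lambda y+k\Lambda/(2\alpha)\ge k\Lambda/\alpha,$$
so $y\ge\beta k$.

For padding, apply Lemma 1(3) with $x=k\Lambda-1$. This adds $O(\mu^2/(k\Lambda))=O(\mu r/k)$ edges and gives $\tilde\sigma\le k\Lambda\le\mathrm{OPT}$. New nodes have spread at most $2\le\Lambda/(2\alpha)$, so the same calculation applies. ∎

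**Proof of Lemma 5.** Every finite $D_i$ lies in $[1,b^J)$. So if line 1 halts, some $D_i$ is infinite and the answer is correct. Suppose it does not halt.

Call $(i,L)\in Q_j$ *low* if $D_i>L$, and *too low* if $D_i>L+b^{J-j}$. Let $v_j$ and $o_j$ count the low and too-low entries. Then $v_0=r$ and $o_0<2k$. Each index occurs at most once in each $Q_j$.

Consider stage $j$. By Lemma 4, each set $X$ has at most $k$ entries, of which at least $\beta k$ are low. Thus $v_{j+1}\ge\beta|Q_{j+1}|$. When the loop for $t=0$ ends, fewer than $2k$ low entries of $Q_j$ remain in $P$, so $|Q_{j+1}|\ge v_j-2k$. Therefore $v_{j+1}\ge\beta(v_j-2k)$, and
$$v_J\ge\beta^Jr-2k(\beta+\beta^2+\cdots)\ge\beta^Jgk-k=(4bJ-1)k .$$

Now suppose $(i,L+tw)$ is added to $Q_{j+1}$ and is too low, so that $D_i>L+(t+1)w$. If $t=b-1$, then $(i,L)$ was too low in $Q_j$. If $t<b-1$, then $(i,L+(t+1)w)$ was a violated query of $P+(t+1)w$ when the loop for $t+1$ ended. There were fewer than $2k$ such queries. Hence $o_{j+1}\le o_j+2k(b-1)$, and $o_J\le2bJk$.

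At least $v_J-o_J\ge k$ entries of $Q_J$ are therefore low but not too low. Each has $D_i=L+1$, so line 10 finds its path. ∎

**Proof of Theorem 2.** We use the layered graph $H$ of Section 4.2 and assume $\mu$ is large. Every instance constructed has $m=\Theta(n)$, $n\ge\mu$ and numbers of $O(\log n)$ bits. In each case we abort at a large constant times the expected time bound, which adds only a small error by Markov's inequality.

*(a)* Give all edges of $H$ length 0 and use the queries $(s_i,t_i,0)$. A query is violated exactly when $s_i$ does not reach $t_i$. Run the algorithm with $k=1$ on the instance of Section 4.1, which has size $O(\mu)$. If it returns a candidate, check its query by a graph search. By Lemma 4, if a violated query exists, we find one with probability at least $1-1/\mu$.

*(b)* Use the lengths of Section 4.2. Starting with all indices, repeat Algorithm 1 until it halts or $|I|<g$. Settle the remaining indices by graph searches.

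In each round $k\ge r/(2g)$. By Chernoff bounds, each call to Many meets the condition of Lemma 5 with probability at least $1-1/\mu$. It takes time $\mu^{1+o(1)}$. As long as no call has failed, the following hold.

- Each instance passed to the assumed algorithm has $R\le1$ and size $O(\mu g)$. The call takes expected time $\mu^{c+o(1)}$ and fails with probability at most $1/\mu$.
- Each call to Select deletes at least $\beta k$ entries, so a stage makes at most $2g/\beta$ such calls and at most $b+2g/\beta$ calls to Many.
- Each round shrinks $I$ by a factor of at most $1-1/(2g)$, so there are $O(g\log\mu)$ rounds.

There are thus $\mu^{o(1)}$ calls, and with probability $1-o(1)$ none fails. An index is removed only after its path has been checked, so the answer is correct. The expected time up to the first failure, or to termination, is $\mu^{c+o(1)}$.

*(c)* Use lengths and thresholds 0. Split the queries into batches of $r=\lfloor\mu^{1/3}/\ln\mu\rfloor$, filling the last batch with repeats. For one batch, take the network of Section 4.1 and delete the edges from $z$ to $H$. Now $B=2$. At most $3r$ edges have positive nominal delay, and each such delay is at most $5r$.

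Let $Y=\lceil10^4(r+h+3)\ln\mu\rceil$. Replace each edge of nominal delay $t\ge1$ by a *chain* of $tY$ always-live edges, whose inner nodes are passive. This adds at most $15r^2Y=o(\mu)$ nodes, so there are still at most $2F$ passive nodes. Set $q=0$ on passive nodes, and make every delay exponential with rate 1.

Let $\mathcal G$ be the event that:

- every chain has total delay within $Y/10$ of its mean $tY$;
- every other edge delay and every self-activation delay is at most $Y/(10(r+h+3))$.

A sum of $s$ independent rate-1 exponentials deviates from $s$ by more than $y\le s$ with probability at most $2e^{-y^2/(4s)}$. So a chain fails its condition with probability at most $2e^{-Y/(2000r)}\le2\mu^{-5}$. Each of the other $O(\mu)$ delays fails with probability at most $\mu^{-1000}$. Hence $\Pr[\mathcal G]\ge1-\mu^{-2}$. The event $\mathcal G$ is independent of which rail edges are live.

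Claims A and B remain true on $\mathcal G$. In each comparison made there, the faster path has some nominal delay $\tau$ and consists of at most two chains and at most $r+h+3$ other delays. It takes time at most $(\tau+0.3)Y$. The slower path contains one or two chains of total nominal delay at least $\tau+1$, so it takes time at least $(\tau+0.8)Y$. The case $j=j'=i$ of Claim B does not arise, because a violated query now has no path.

For a violated query, therefore,
$$\rho(u_i)\ge F\theta(1-\theta)^{r-1}(1-\mu^{-2})\ge\Lambda .$$
For any other query, we count $u_i$ and its own chain separately and get
$$\rho(u_i)\le5rY+2F(r\theta^2+\mu^{-2})\le5rY+1+\Lambda/(4\alpha)\le\Lambda/(2\alpha).$$
The last step uses $\Lambda/(4\alpha)=\mu/r$ and $r^2Y=o(\mu)$. Crowd nodes have spread at most 2, and passive nodes have spread 0.

So a $1/\alpha$-approximation with $k=1$ returns the candidate of a violated query whenever the batch contains one. We check each output by a graph search. There are $\mu^{2/3+o(1)}$ batches, each giving an instance of size $O(\mu)$, so the total expected time is $\mu^{c+2/3+o(1)}$. ∎
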